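# The Graphlet Spectrum from Overlaps and Vertex Deletion

Claude

*Autonomous unpublished manuscript*

**Abstract**

The graphlet spectrum of Kondor, Shervashidze and Borgwardt rests on four results: it is invariant, its Fourier transforms are sparse, its size is bounded independently of the graph, and the transforms are fast to compute. We reprove all four from Young's formula and the invertibility of the Fourier transform. One lemma gives both sparsity and size, where size counts the entries that are not forced to vanish. The original operation count follows from a recursion with $k+1$ terms instead of $n$, for graphlets on $k$ vertices and graphs on $n$. For fixed $k$, with precomputed constants and free copying, a short further argument recovers the $O(n^k)$ bound of Clausen and Hühne. The spectrum itself can be computed within that bound without transforming the data at all.

## 1. Introduction

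Graph kernels need features that ignore the numbering of the vertices and are cheap to evaluate. The main result of (Kondor et al., 2009), stated there as Propositions 1–4, is that the graphlet spectrum provides such features. Invariance is easy, and the remaining work falls into three separate arguments. Sparsity comes from iterated branching, orthogonality and unitarity. The size of the spectrum comes from an enumeration of tableaux. The $O(n^{k+2})$ operation count, whose proof is given as a sketch, comes from the FFT of Clausen (1989). For fixed $k$, more elaborate algorithms reach $O(n^{k+1})$ (Maslen, 1998) and $O(n^k)$ (Clausen & Hühne, 2017).

In this paper we reprove the four propositions, with their original numbering and constants. The first two arguments are replaced by a single lemma that enumerates no tableaux. In the third we split the group on the opposite side, so that $n-k$ of the $n$ terms coincide. The proof is complete at the end of Section 4.2. Section 4.3 derives two sharper bounds from the same identities.

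## 2. Graph invariants

Let $\mathcal G$ be a graph on $\{1,\ldots,n\}$, possibly directed, weighted or labeled. A **graph invariant** is a quantity unchanged when the vertices are renumbered by any $\pi\in\mathbb S_n$. We fix $1\le k<n$ and write
$$m=n-k,\qquad N=n!/m!.$$
The subgroup $\mathbb S_l$ consists of the permutations fixing $l+1,\ldots,n$. It is generated by the transpositions $\tau_i=(i,i+1)$ with $i<l$. Both $\mathbb S_0$ and $\mathbb S_1$ are trivial.

### 2.1. Tuples and patterns

A **tuple** is a sequence of $k$ distinct vertices, so there are $N$ tuples. Each permutation determines a tuple
$$x(\sigma)=(\sigma(n),\sigma(n-1),\ldots,\sigma(m+1)),$$
and $x(\sigma')=x(\sigma)$ exactly when $\sigma'\in\sigma\mathbb S_m$. Thus the functions of the form $f(\sigma)=\mu(x(\sigma))$ are exactly the **right $\mathbb S_m$-invariant** functions.

The **pattern** of a pair of tuples $(u,v)$ is the partial matching $\{(a,b):u_a=v_b\}$. Two pairs have the same pattern if and only if some permutation carries one to the other. Indeed, when the patterns agree, the assignment $u_a\mapsto u'_a$, $v_b\mapsto v'_b$ is well defined and injective, so it extends to a permutation.

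A matching of size $j$ occurs as a pattern exactly when $2k-j\le n$. The number of patterns is therefore
$$R=\sum_{j=\max(0,\,2k-n)}^{k}\binom kj^2 j!. \tag{1}$$
Every pair can be carried to one of the form $(x(\mathrm{id}),x(\nu))$, and this determines $\nu$ up to multiplication by $\mathbb S_m$ on either side. Hence $R$ is also the number of **double cosets** $\mathbb S_m\nu\,\mathbb S_m$.

### 2.2. Fourier space

A **standard tableau** of shape $\lambda\vdash n$ fills the Young diagram of $\lambda$ with $1,\ldots,n$, increasing along rows and down columns. Take an orthonormal basis $\{e_t\}$ indexed by these tableaux. Let $c_t(i)$ be the column number minus the row number of the box containing $i$. **Young's formula** is
$$\rho_\lambda(\tau_i)\,e_t=\frac1r\,e_t+\sqrt{1-\frac1{r^2}}\;e_{\tau_it},\qquad r=c_t(i+1)-c_t(i), \tag{2}$$
where $\tau_it$ is $t$ with $i$ and $i+1$ exchanged. If $\tau_it$ is not standard, then $r=\pm1$ and the second term is absent.

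We take two textbook facts from representation theory, both also used in the original proof.

1. Formula (2) defines orthogonal representations of $\mathbb S_n$, and they form a complete set of irreducible representations (James & Kerber, 1981). This is Young's orthogonal representation.

2. Consequently the **Fourier transform**
$$\widehat f(\lambda)=\sum_{\sigma\in\mathbb S_n}f(\sigma)\rho_\lambda(\sigma),\qquad\lambda\vdash n,$$
is a linear bijection from real functions on $\mathbb S_n$ onto families of real matrices of the corresponding sizes (Serre, 1977, §6.2).

We usually suppress $\lambda$. Matrix identities then hold for every shape, and entries are counted over all shapes together.

## 3. The graphlet spectrum

For a graphlet $g$, let $\mu_g(u)$ indicate whether $g$ occurs in $\mathcal G$ at the tuple $u$. The only property we need is that renumbering by $\pi$ replaces $\mu_g(u)$ by $\mu_g(\pi^{-1}u)$. Any real-valued function with this property is allowed, which covers subgraphs, induced subgraphs, labels and weighted hypergraphs. A graphlet with fewer than $k$ vertices simply ignores the last coordinates of $u$.

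**Definition 1** (Kondor et al., 2009). *Put $f_g(\sigma)=\mu_g(x(\sigma))$. The **graphlet spectrum** relative to $g_1,\ldots,g_L$ consists of the matrices*
$$\widehat q_{g,h}=\widehat f_g^{\,\top}\,\widehat f_h,\qquad (g,h)=(g_i,g_j),\quad j\le i.$$

For a pattern $p$, define the **overlap count**
$$\omega_{g,h}(p)=\sum_{(u,v)\text{ of pattern }p}\mu_g(u)\,\mu_h(v).$$

**Proposition 1.** *There are matrices $K_p$, independent of the graph and the graphlets, such that*
$$\widehat q_{g,h}=\sum_p\omega_{g,h}(p)\,K_p. \tag{3}$$
*In particular, every entry of the graphlet spectrum is a graph invariant.*

**Proof.** Let $E_u=\sum_{x(\sigma)=u}\rho(\sigma)$, so that $\widehat f_g=\sum_u\mu_g(u)E_u$. Since $E_{\pi u}=\rho(\pi)E_u$ and $\rho(\pi)$ is orthogonal, $E_u^\top E_v$ depends only on the pattern $p$ of $(u,v)$. Calling it $K_p$ gives (3). Renumbering the vertices only reorders the terms of each overlap count. ∎

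## 4. Computational considerations

### 4.1. Sparsity

Call a standard tableau **$l$-flat** if $1,\ldots,l$ all lie in its first row. In particular, every tableau is $0$-flat. Both counting results are cases of the following lemma.

**Lemma 1.** *Let $0\le l,m\le n$. A function $f$ is constant on each double coset $\mathbb S_l\,\sigma\,\mathbb S_m$ if and only if $\widehat f$ vanishes outside the positions with $l$-flat row and $m$-flat column. Hence there are as many such positions as double cosets.*

**Proof.** The function $\sigma\mapsto f(\alpha^{-1}\sigma\beta^{-1})$ has transform $\rho(\alpha)\widehat f\rho(\beta)$. So $f$ is constant on the double cosets exactly when $\mathbb S_l$ fixes every column of $\widehat f$ and $\mathbb S_m$ fixes every transposed row. It suffices to show that, for any $m$, a vector is fixed by $\mathbb S_m$ exactly when it is supported on $m$-flat tableaux.

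If $t$ is $m$-flat and $i<m$, then $r=1$ in (2). Thus $e_t$ is fixed.

Conversely, suppose that a fixed vector $y$ has $y_t\ne0$ for some $t$ that is not $m$-flat. Choose such a $t$ for which the first entry $j$ of the second row is smallest. Then $2\le j\le m$, and $1,\ldots,j-1$ lie in the first row. For $\tau=\tau_{j-1}\in\mathbb S_m$ we therefore have $r=1-j<0$ and
$$y_t=\langle y,\rho(\tau)e_t\rangle=\frac{y_t}{r}+\sqrt{1-r^{-2}}\;y_{\tau t}.$$
The last term vanishes by minimality, because $\tau t$, if standard, begins its second row with $j-1$. Hence $y_t=0$, a contradiction.

The count follows by comparing dimensions under the Fourier bijection. ∎

**Proposition 2.** *The Fourier transform of a right $\mathbb S_m$-invariant function vanishes outside the $m$-flat columns. These columns contain exactly $n!/m!$ entries.*

**Proof.** Take $l=0$ in Lemma 1. ∎

**Proposition 3.** *Each $\widehat q_{g,h}$ vanishes outside the positions whose row and column are both $m$-flat. There are exactly $R$ such positions, which for $n\ge2k$ is*
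$$\sum_{j=0}^k\binom kj^2j!.$$
*For suitable real-valued $\mu_g,\mu_h$, all $R$ entries are non-zero.*

**Proof.** The vanishing follows from Proposition 2, and the count is Lemma 1 with $l=m$. By the lemma with $l=0$, we may choose $\widehat f_g=\widehat f_h$ to have ones throughout the $m$-flat columns. All $R$ entries are then positive. ∎

For $k=2,\ldots,6$ and $n\ge2k$ this gives $7$, $34$, $209$, $1546$ and $13327$. Pairs of distinct graphlets contribute $\binom L2R$ positions, which is the figure stated in (Kondor et al., 2009). Definition 1 also includes the pairs with $g=h$, so the full total is $\binom{L+1}2R$. As in the original proof, this counts positions, and a particular graph may have further zeros.

### 4.2. Fast Fourier transforms

We use the following conventions and two direct consequences of (2).

1. As in (Kondor et al., 2009), an **operation** is one multiplication followed by one addition, and copying is free. Constants depending only on $n$ and $k$ are precomputed.

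2. Multiplying a matrix on the right by $\rho(\tau_j)$ costs at most two operations per output entry, including adding the result to a running sum. If $j>l$, it preserves the property of vanishing outside the $l$-flat columns.

3. Write $t^-$ for $t$ with $n$ removed. A family of matrices $X$ for $\mathbb S_{n-1}$ has a **lift** $X^\uparrow$, whose $(s,t)$ entry is $X_{s^-,t^-}$ if $n$ occupies the same box in $s$ and $t$, and zero otherwise. For $i<n-1$, formula (2) ignores that box. So for $\sigma\in\mathbb S_{n-1}$, the matrices $\rho(\sigma)$ are the lift of their counterparts for $\mathbb S_{n-1}$.

**Proposition 4.** *Given the $N$ values of a right $\mathbb S_m$-invariant function, its Fourier transform can be computed in at most $b(n,m)\,N$ operations, where*
$$b(n,m)=\sum_{j=m+1}^nj(j-1)=\frac{(n+1)n(n-1)}3-\frac{(m+1)m(m-1)}3 .$$
*For fixed $k$ this is $O(n^{k+2})$.*

**Proof.** We first prove the bound for $F=\widehat f/m!$, by induction on $n$ and for all $0\le m\le n$. If $m=n$, the only entry to compute is $f(\mathrm{id})$, which is free. The case $m=0$ is the same problem as $m=1$, with the same bound. So let $1\le m<n$.

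Put $w_i=\tau_{n-1}\cdots\tau_i$, with $w_n=\mathrm{id}$. The permutations sending $i$ to $n$ are the $\sigma w_i$ with $\sigma\in\mathbb S_{n-1}$. Setting $f_i(\sigma)=f(\sigma w_i)$ therefore gives
$$\widehat f=\sum_{i=1}^n\widehat f_i^{\,\uparrow}\rho(w_i).$$
For $i\le m$ we have $w_i\in w_m\mathbb S_m$, so $f_i=f_m$ and $\rho(w_i)e_t=\rho(w_m)e_t$ for every $m$-flat $t$. The first $m$ terms thus agree on the columns that we need, and
$$F=\sum_{i=m}^nF_i^\uparrow\,\rho(\tau_{n-1})\cdots\rho(\tau_i)\qquad\text{on the $m$-flat columns,} \tag{4}$$
where $F_m=\widehat f_m/(m-1)!$ and $F_i=\widehat f_i/m!$ for $i>m$.

Since $w_i$ commutes with $\mathbb S_{i-1}$, the function $f_m$ is right $\mathbb S_{m-1}$-invariant and the other $k$ functions are right $\mathbb S_m$-invariant. Together they have $mN/n+kN/n=N$ values. By induction, all the $F_i$ cost at most $b(n-1,m-1)N$ operations.

Evaluate each product in (4) from left to right. The term $i=m$ takes $k$ multiplications within the $(m-1)$-flat columns, which hold $mN$ entries. Each later term takes $n-i$ multiplications within the $m$-flat columns, which hold $N$ entries. Starting the running sum with the term $i=n$, we spend at most
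$$2kmN+k(k-1)N=\big[n(n-1)-m(m-1)\big]N.$$
The bracket equals $b(n,m)-b(n-1,m-1)$, which completes the induction.

Finally, if $m\ge2$, multiplying $F$ by $m!$ takes $N$ operations. These are already paid for: the last multiplication by $\rho(\tau_m)$ needs only $N$ of the $mN$ entries that we charged it for. ∎

Equation (4) describes deleting the vertex $n$. Either a tuple avoids that vertex, which gives the term $i=m$, or it contains the vertex in one of its $k$ places.

### 4.3. Further savings

For fixed $k$ and large $n$, most rows of (4) receive only one non-zero term. Postponing the work on these rows gives the bound of Clausen and Hühne (2017).

**Proposition 5.** *For fixed $k$, in the model of Section 4.2, the Fourier transform of a right $\mathbb S_{n-k}$-invariant function can be computed in $O(n^k)$ operations.*

**Proof.** Call the number of boxes below the first row of a tableau its **depth**. These boxes and their entries determine the tableau, so for fixed $j$ there are $O(n^j)$ tableaux of depth at most $j$. By Proposition 2, only rows of depth at most $k$ matter, and each has at most $k!$ entries in $m$-flat columns.

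Hold each row in the unevaluated form $yC$, where $y$ is a computed vector of length at most $k!$ and $C$ is a constant matrix. By (4), row $s$ of $F$ is a fixed linear function of the rows $s^-$ of the $F_i$.

If $s^-$ has depth $k$, only $F_m$ contributes, since the other $F_i$ vanish beyond depth $k-1$. We then keep the same $y$ and absorb the linear function into $C$, which takes no operation on the data. Each of the remaining $O(n^{k-1})$ rows is evaluated in $O(1)$ operations. The cost therefore satisfies
$$T(n,k)\le T(n-1,k)+k\,T(n-1,k-1)+O(n^{k-1}),$$
with $T(n,0)=0$ and $T(k,k)=O(1)$. Induction on $k$ gives $T(n,k)=O(n^k)$. Evaluating all the rows $m!\,yC$ at the end takes another $O(n^k)$ operations. ∎

If only the spectrum is wanted, no FFT is needed. We can instead use marginal sums and inclusion–exclusion, as Björklund et al. (2009) do to count disjoint pairs of sets.

**Proposition 6.** *Given $\mu_g$, $\mu_h$ and the constants $K_p$, the matrices $\widehat q_{g,h}$ can be computed in at most $3RN+2R^2$ operations. For fixed $k$ this is $O(n^k)$.*

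**Proof.** Fix a pattern $p=\{(a_1,b_1),\ldots,(a_j,b_j)\}$. For each sequence $z$ of $j$ distinct vertices put
$$\phi(z)=\sum_{u:\,(u_{a_1},\ldots,u_{a_j})=z}\mu_g(u),\qquad \psi(z)=\sum_{v:\,(v_{b_1},\ldots,v_{b_j})=z}\mu_h(v).$$
Then
$$\sum_z\phi(z)\psi(z)=\sum_{p'\supseteq p}\omega_{g,h}(p').$$
Computing $\phi$, $\psi$ and the left side costs at most $3N$ per pattern. Solving these equations from the largest patterns downwards costs at most $R^2$. By Proposition 3, evaluating (3) costs at most $R^2$ more. ∎

These constants are easy to obtain. If $(x(\mathrm{id}),x(\nu))$ has pattern $p$, then $[K_p]_{s,t}=(m!)^2[\rho(\nu)]_{s,t}$ for $m$-flat $s$ and $t$, because $\mathbb S_m$ fixes $e_s$ and $e_t$. We may choose $\nu$ to move only the last $\min(2k,n)$ points, so it is a product of at most $\binom{2k}2$ of the transpositions in (2).

## 5. An example

Let $k=1$, so that $f(\sigma)=\mu(\sigma(n))$, and put $M_j=\mu(1)+\cdots+\mu(j)$. On the shape $(n)$, equation (4) is the running sum $M_n=M_{n-1}+\mu(n)$.

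The shape $(n-1,1)$ has one $m$-flat column. Let $y_j^{(n)}$ be the entry of $F$ in that column at the tableau with $j$ in its second row. Then (4) reads
$$y_n^{(n)}=\mu(n)-\frac{M_{n-1}}{n-1},\qquad y_j^{(n)}=\sqrt{1-\frac1{(n-1)^2}}\;y_j^{(n-1)}\quad(2\le j<n).$$
The second equation is the work that Proposition 5 postpones. Its factors telescope to
$$y_j^{(n)}=\sqrt{\frac{(j-1)\,n}{j\,(n-1)}}\left(\mu(j)-\frac{M_{j-1}}{j-1}\right).$$
Up to normalization, this is the linear-time transform of Kakarala (2009).

## 6. Discussion

The simplification lies in three places. Propositions 2 and 3 become two cases of one lemma. A step of the FFT has $k+1$ terms and $\binom{k+1}2$ sparse products, instead of $n$ terms and $\binom n2$ products. And the conclusion that the spectrum is an efficiently computable system of invariants no longer depends on an FFT.

We do not claim to have shortened every part. The original proof of invariance was already brief. Our full proof of the constant $b(n,m)$ is about as long as the original sketch, although it also brings the $O(n^k)$ bound within a few paragraphs.

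Several ingredients are known. Lemma 1 is a standard property of Gelfand–Tsetlin bases, proved here directly from (2). Column sparsity and double cosets both appear in (Kondor, 2007). For $k=2$, Bellante et al. (2025) interpret second-order correlations as counts of pairs of edges, as in (3). Splitting into cosets and factoring into adjacent transpositions is the method of Clausen (1989), and Iglesias and Natale (2019) build a transform on $k$-subsets one point at a time. The bound in Proposition 5 is due to Clausen and Hühne (2017), who use partial FFTs, a multiresolution scheme and an anticipation technique for saving multiplications. We offer only a short derivation of it, and have not compared the two algorithms step by step.
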